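# POLYNOMIAL ERROR SEPARATION AT FIXED RELU ROUNDING ENDPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two roundings of a ReLU network can give every weight the same distribution and still have different orders of error. The known separation between preserving scalar stochastic-rounding marginals and preserving each neuron's product law is one logarithm, for teachers confined to a plane in $\mathbb R^3$. We prove a polynomial separation for teachers in general position. In every dimension $d\ge3$, sample the neurons from a nondegenerate smooth density with compact support and full angular support. Under a scale condition that a function-preserving rescaling always achieves, the two optimal losses at step $h$ and width $m\ge h^{-d}$ are $\Theta(h^{d+3})$ and $\Theta(h^4)$. In dimension three the ratio thus grows from $\log(1/h)$ to $h^{-2}$. The upper bound correlates each output bit with the hidden bits of its neuron. The lower bound holds for every network with bounded hidden weights on the grid. For teacher-averaged loss, the two classes separate exactly when $mh^{2-2/d}\to\infty$. These results allow non-Gaussian inputs and affine correction. For the original planar teachers, we extend the joint order $\Theta(h^4+h^2/m^2)$ to general affine correction.

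## 1 INTRODUCTION

Stochastic rounding (SR) is unbiased for each weight, but the rounded network is usually biased. We ask how much of this bias can be removed by dependence alone, when every weight must keep its two adjacent grid points and its SR probabilities.

Anonymous (2027) introduced this comparison. For signed planar teachers in dimension three with Gaussian inputs, the optimal loss at large width is $\Theta(h^4\log(1/h))$ if each neuron keeps its product-SR law. It is $\Theta(h^4)$ if only scalar marginals are kept. The logarithm is sharp for those teachers, and that paper leaves other geometries and input laws open.

For teachers with a smooth parameter density, we show that the two orders are $h^4$ and $h^{d+3}$. Product SR blurs the weight density and then samples it on the lattice. Blurring costs $h^4$, whereas lattice sampling costs only $h^{d+3}$. Correlating an output bit with a hidden bit transports signed mass along a lattice edge, and a suitable transport undoes the effect of the blur. Gaps in the set of lattice directions show that the remaining order is optimal.

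**Related work.** From Anonymous (2027), the closest work, we take the comparison classes, the use of two-bit Fréchet bounds, the activation-strip estimate for local means, and the idea that an endpoint gap forces an error floor. Their construction cancels one moment with a hidden–hidden correlation. Ours uses output–hidden correlations and cancels to higher order. Beuzeville et al. (2026) prove exactness in expectation for stochastically rounded ReLU computations under conditions that keep activation signs fixed. The bias studied here comes from sign changes.

Our correction is a form of Sheppard's (1898) correction for grouped data. Poisson summation for averaged lattice errors goes back to Kendall (1948); see Chen and Travaglini (2010) for half-spaces. The cross-neuron coupling is a multistate version of the local cube method (Grafström and Tillé, 2013). Its null-space step is classical (Beck and Fiala, 1981; Deville and Tillé, 2004) and is used in quantization by Maly and Saab (2023), Chee et al. (2025) and Sao et al. (2026). Gains from localization are familiar in discrepancy and neural approximation (Beck, 1984; Makovoz, 1996; Siegel, 2025), and spherical-harmonic lower bounds appear in zonoid approximation (Bourgain et al., 1989). The contribution here is to realize the correction within fixed endpoints and marginals, and to prove that its order is optimal.

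## 2 COMPARISON CLASSES AND THE POLYNOMIAL SEPARATION

Fix $d\ge3$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and consider

$$f_m(x)=\frac1m\sum_{j=1}^m s_j\sigma(p_j\cdot x),\qquad \sigma(t)=t_+ .$$

The input $X$ has a density $w$ that is bounded below by a positive constant near the origin and satisfies $\sup_{u\in\mathbb S}\int_0^\infty r^{d+1}w(ru)\,dr<\infty$. Every nondegenerate Gaussian qualifies, as does the uniform law on a centered cube. Put $\|F\|_X^2=\mathbb EF(X)^2$.

**Comparison classes.** A scalar $y$ has endpoints $y^-=h\lfloor y/h\rfloor$ and $y^+=y^-+h$. SR chooses $y^+$ with probability $\{y/h\}$. A *state* $(a,q)$ of the neuron $(s,p)$ chooses an endpoint for each of its $d+1$ scalars, and a *row* is a law on these states. A *legal network* $\widehat f$ has one state per neuron and loss $L=\|\widehat f-f_m\|_X^2$.

A *local rule* $Q$ is a measurable map from $(s,p)$ to a row with SR marginals. It may depend on $h$, $m$ and the teacher distribution, but not on the other neurons. The rule $P$ rounds all scalars independently.

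| Optimum | Minimizes | Over |
|---|---|---|
| $J_P$ | $\mathbb EL$ | all couplings of the rows $P(s_j,p_j)$ |
| $J_Q$ | $\mathbb EL$ | all couplings of the rows $Q(s_j,p_j)$ |
| $J_{\rm scalar}$ | $\mathbb EL$ | all laws with scalar SR marginals |
| $L_*$ | $L$ | all legal networks |

A superscript $\mathcal A$ means that the best affine function is added to each realized network.

**Teachers.** Let $(s_j,p_j)_{j\ge1}$ be one iid sequence with density $\nu\in C_c^\infty(\mathbb R\times(\mathbb R^d\setminus\{0\}))$, used for all $h$ and $m$. Write $\mathbb E_\nu$ for expectation over this sequence, and $J_{\rm loc}=\inf_Q\mathbb E_\nu J_Q$. Define

$$\rho(p)=\int\nu(s,p)\,ds,\qquad g(p)=\int s\,\nu(s,p)\,ds,$$

and, for $u\in\mathbb S$,

$$R(u)=\int_0^\infty r^{d-1}\rho(ru)\,dr,\quad G(u)=\int_0^\infty r^dg(ru)\,dr,\quad Z(u)=\int_0^\infty r^d\Delta g(ru)\,dr .$$

We use two hypotheses.

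- **(H1) Nondegeneracy.** $R>0$ on $\mathbb S$, and both $G$ and $Z$ have nonzero even part.
- **(H2) Scale.** $|u|_1\,|Z(u)|<R(u)$ on $\mathbb S$.

Here $R$ is the density of the hidden direction. Since $\int G=\mathbb E_\nu[s|p|]$ and $\int Z=(d-1)\mathbb E_\nu[s/|p|]$, positive outputs imply the second part of (H1). The rescaling $(s,p)\mapsto(s/\lambda,\lambda p)$ leaves $f_m$, $R$ and $G$ unchanged and divides $Z$ by $\lambda^2$. Hence (H1) implies (H2) after rescaling.

For an example in $d=3$, take $p$ rotation invariant with $|p|\ge4$ and an independent $s\in(0,1)$. Then $|u|_1|Z|/R\le2\sqrt3/4<1$.

Implicit constants depend only on $d,\nu,w$. Set

$$V_{m,h}=h^2m^{-d/(d-1)}.$$

**Theorem 1 (Polynomial separation of marginal constraint classes).** *Assume (H1) and (H2).*

*(i) Almost surely, for all sufficiently large integers $N$, with $h=1/N$, and all $m\ge h^{-d}$,*

$$L_*\asymp J_{\rm scalar}\asymp h^{d+3},\qquad J_P\asymp h^4. \tag{1}$$

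*(ii) There is $h_0>0$ such that for all $0<h\le h_0$ and all $m\ge1$,*

$$\mathbb E_\nu J_P\asymp h^4+V_{m,h},\qquad J_{\rm loc}\asymp h^{d+3}+\frac{h^3}m+V_{m,h}, \tag{2}$$

$$h^{d+3}+\min\{V_{m,h},\,m^{-(d+2)/(d-1)}\}\lesssim \mathbb E_\nu L_*\le\mathbb E_\nu J_{\rm scalar}\le J_{\rm loc}. \tag{3}$$

*In particular, $\mathbb E_\nu L_*\asymp\mathbb E_\nu J_{\rm scalar}\asymp h^{d+3}+V_{m,h}$ whenever $m\le h^{1-d}$ or $m\ge h^{-d}$.*

*(iii) Along any sequence $(m,h)$ with $h\to0$, the ratio $\mathbb E_\nu J_{\rm scalar}/\mathbb E_\nu J_P$ tends to zero if and only if $mh^{2-2/d}\to\infty$.*

*Every statement also holds with best constant or affine correction.*

Part (i) includes dyadic steps and Gaussian inputs in dimension three, with teachers that do not depend on $h$. There it gives $h^6$ against $h^4$. Almost surely every scalar is off all these grids, and any $d$ hidden vectors are linearly independent.

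Some scale condition is needed, but only because of the scalar marginals.

**Proposition 2 (Role of the layer scale).** *Assume only (H1). The assertions about $L_*$ and $J_P$ in (1), the first assertion of (2), and the lower bound in (3) remain valid. Also $\mathbb E_\nu L_*\lesssim h^{d+3}+h^3/m+V_{m,h}$. There is a constant $\Lambda_d$ such that, if $s>0$ almost surely and $\mathbb E_\nu[s/|p|]>\Lambda_d$, then $\mathbb E_\nu J^{\mathcal A}_{\rm scalar}\gtrsim h^4$ for all $m$ and all small $h$.*

Thus rescaling a teacher, without changing its function, can move the scalar optimum between $h^4$ and $h^{d+3}$.

**The planar family.** Let $d=3$, $X\sim N(0,I_3)$, and $m=2n$ with $n$ a power of two. The teachers in Theorem 1 of Anonymous (2027) are

$$f_m(x)=\frac6{5m}\sum_{j=0}^{n-1}\big[\sigma(p(t_j^+)\cdot x)-\sigma(2p(t_j^-)\cdot x)\big], \tag{4}$$

where $p(t)=(6/5,t,7/5)$, $t_j^+=\frac32+\frac{j+1/5}{4n}$ and $t_j^-=\frac32+\frac{j+7/10}{4n}$. Their lower term $h^2/m^2$ comes from a linear projection, which affine correction or convex averaging can cancel. They therefore exclude both cases from the necessity of reciprocal-step width. Necessity does hold in both.

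**Theorem 3 (Affine-resistant joint order for planar teachers).** *There is an absolute $c>0$ such that, for every teacher (4) and every dyadic $h\le1/10$,*

$$c\,(h^4+h^2/m^2)\le L_*^{\mathcal A}\le J_{\rm scalar}^{\mathcal A}\le88200\,(h^4+h^2/m^2).$$

*Moreover, $\|F+\ell-f_m\|_X^2\ge c(h^4+h^3/m)$ for every linear combination $F$ of endpoint ridges and every affine $\ell$. Quartic loss therefore requires $mh\gtrsim1$ even for convex means with affine correction.*

Appendix A5 proves these three results from the lemmas below.

## 3 WHY CORRELATION REMOVES THE SMOOTH BIAS

Throughout, $h$ is small. Fix $K>1$ so that all hidden vectors and hidden endpoints have norm in $(1/K,K)$, and all outputs and their endpoints are bounded by $K$. Let $\|\cdot\|$ be the $L^2(\mathbb S)$ norm, and let $\|F\|_{\rm e}$ be the norm of the even part of $F$. For positively one-homogeneous $F$,

$$\|F\|_{\rm e}^2\lesssim\inf_{\ell\text{ affine}}\|F+\ell\|_X^2\le\|F\|_X^2\lesssim\|F\|^2. \tag{5}$$

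Polar coordinates give the last inequality. For the first, restrict to a ball of radius $r_0$ on which $w$ is bounded below and take even parts. Then use $\int_0^{r_0}(ry+\beta)^2r^{d-1}dr\gtrsim y^2$, valid for all real $y,\beta$.

**Product rounding blurs the density.** For a compactly supported $z$, define

$$I[z](x)=\int z(p)\sigma(p\cdot x)\,dp,\qquad I_h[z](x)=h^d\sum_{v\in h\mathbb Z^d}z(v)\sigma(v\cdot x).$$

For any measurable family of rows $Q$, write

$$e_Q(s,p)(x)=\mathbb E_{Q(s,p)}[a\sigma(q\cdot x)]-s\sigma(p\cdot x),\qquad B_Q=\mathbb E_\nu e_Q .$$

Under $P$, the event $q=v$ has probability $\prod_l(1-|p_l-v_l|/h)_+$. Consequently

$$B_P=I_h[g_h]-I[g],\qquad g_h(v)=\mathbb E\,g(v+hT), \tag{6}$$

where the coordinates of $T$ are independent with density $(1-|t|)_+$. The passage from $g$ to $g_h$ has size $h^2$. The passage from $I$ to $I_h$ is much smaller.

**Lemma 4 (Lattice sums of ridges).** *If $z$ is supported in a fixed ball and $0<h\le1$, then $\|I_h[z]-I[z]\|\lesssim\|z\|_{C^{d+2}}\,h^{(d+3)/2}$.*

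**The legal correction.** Suppose the output and hidden coordinate $k$ are rounded with the same uniform threshold. Neither marginal changes, but their covariance, averaged over a grid cell, becomes $h^2/12$. Reflected thresholds give $-h^2/12$. To leading order, our rule uses one of these couplings with probability about $|u_k||Z(u)|/R(u)$, where $u=p/|p|$. Hypothesis (H2) makes these probabilities sum to less than one. Letting them vary by lattice edge gives higher-order cancellation.

**Lemma 5 (Cancellation down to the lattice error).** *Assume (H1).*

*(a) $\|B_P-\frac{h^2}{12}I[\Delta g]\|\lesssim h^3$.*

*(b) Under (H2), there is a local rule $Q^*$ with $\|B_{Q^*}\|\lesssim h^{(d+3)/2}$ and $|e_{Q^*}-e_P|\lesssim h^2$ on $\mathbb S$. It also preserves the joint law of the hidden coordinates.*

*(c) Without (H2), there are rows $Q^\circ$ with the same two bounds, which may change the output marginal.*

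The mean error of a finite teacher is $B_{Q,m}=m^{-1}\sum_je_Q(s_j,p_j)$.

**Lemma 6 (Finite teachers).** *For $Q\in\{P,Q^*,Q^\circ\}$, one has $\mathbb E_\nu\|B_{Q,m}-B_Q\|^2\lesssim h^3/m$. If $m\ge h^{-d}$, then $\|B_{Q,m}-B_Q\|^2\lesssim h^{d+3}$ with probability at least $1-\exp(-mh^{d-1})$.*

Appendices A1–A3 prove Lemmas 4–6.

## 4 LOCAL BALANCING AND MATCHING LOWER BOUNDS

Dependence between neurons controls the variance without changing any row.

**Lemma 7 (Complete-row balancing).** *For every teacher with the bounds of Section 3, any prescribed rows have a coupling with $\mathbb E\|\widehat f-\mathbb E\widehat f\|^2\lesssim h^3/m+V_{m,h}$.*

**Test functions.** Let $\mu$ be a finite signed measure with compact support in $\mathbb R^d\setminus\{0\}$, and put $f_\mu(x)=\int\sigma(p\cdot x)\,d\mu(p)$. Functions on $\mathbb S$ are extended by $\Phi(p)=|p|\Phi(p/|p|)$.

**Lemma 8 (Localized duality).** *Let $\Phi\in C^\infty(\mathbb S)$ be even and vanish outside a set of measure $W$. Suppose $|\Phi|+\varepsilon^{2d}|\Delta_{\mathbb S}^d\Phi|\le A$ with $0<\varepsilon\le1$. Then*

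$$\|f_\mu\|_{\rm e}^2\gtrsim\frac{\varepsilon^{d+2}}{A^2W}\Big(\int\Phi\,d\mu\Big)^2 .$$

Beside each rational hyperplane lies a band of width comparable to $h$ that contains no direction of a grid vector of norm below $K$. A test function supported in this band gives the floor.

**Corollary 9 (Lattice floor).** *Assume (H1). There are functions $\Phi_h$, bounded by one on $\mathbb S$, such that $T_m=m^{-1}\sum_js_j\Phi_h(p_j)$ satisfies $|\mathbb E_\nu T_m|\gtrsim h$ and*

$$\|F-f_m\|_{\rm e}^2\gtrsim h^{d+1}T_m^2$$

*for every real linear combination $F$ of ridges $\sigma(q\cdot x)$ with $q\in h\mathbb Z^d$ and $|q|<K$.*

The order $h^{d+3}$ is therefore optimal even if one may add neurons, leave the adjacent endpoints, and use unrounded outputs.

**A width obstruction.** Let $\delta(p,q)$ be the sine of the angle between the lines $\mathbb Rp$ and $\mathbb Rq$. This is a metric on lines. Fix $\gamma\in(0,1)$. Call neuron $j$ *regular* if all its states satisfy $|a|\ge\gamma$ and $\delta(p_j,q)\ge\gamma h$. Call it *$\varepsilon$-isolated* if $\delta(p_j,y)\ge2\varepsilon$ whenever $y$ is the hidden vector or a hidden endpoint of another neuron.

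**Lemma 10 (Isolated neurons).** *Suppose $n_0$ neurons are regular and $\varepsilon$-isolated, with $0<\varepsilon\le1/2$. Every linear combination $F$ of endpoint ridges and every legal network $\widehat f$ satisfy*

$$\|F-f_m\|_{\rm e}^2\gtrsim\frac{n_0}{m^2}\min(\varepsilon,h)^3,\qquad \|\widehat f-f_m\|_{\rm e}^2\gtrsim\frac{n_0}{m^2}\,\varepsilon\min(\varepsilon,h)^2, \tag{7}$$

*with constants depending only on $d,K,\gamma$.*

Appendix A3 proves Lemma 7, and Appendix A4 proves the lower bounds.

## 5 SCOPE AND CONCLUSIONS

For smooth teachers satisfying (H1) and (H2), scalar SR marginals cost nothing in order at large width, while product rows cost a factor $h^{-(d-1)}$. The effect requires neither a common teacher plane nor outputs of both signs.

Two questions remain. In the window $h^{1-d}<m<h^{-d}$, the orders of $\mathbb E_\nu J_P$ and $J_{\rm loc}$ are sharp, but our bounds on $\mathbb E_\nu J_{\rm scalar}$ and $\mathbb E_\nu L_*$ differ by a factor of up to $O(h^{-3/(d+2)})$. Also, (H2) is only sufficient, and we do not locate the exact scale at which cancellation fails.

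The results are asymptotic at fixed dimension, and the rule $Q^*$ uses the density $\nu$. We make no claim about trained networks.

## A1 LATTICE SUMS: PROOF OF LEMMA 4

Normalize $\|z\|_{C^{d+2}}=1$. Fix $x\in\mathbb S$, take orthonormal coordinates with first axis $x$, and put $F_x(p)=z(p)(p_1)_+$. If the multi-index $\alpha$ involves only the other coordinates and $|\alpha|\le d$, then

$$\Delta\partial^\alpha F_x=(\Delta\partial^\alpha z)(p_1)_++2(\partial_1\partial^\alpha z)\mathbf 1_{\{p_1>0\}}+(\partial^\alpha z)\,\delta_0(p_1)$$

is a measure of uniformly bounded mass. Hence the Fourier transform satisfies

$$|\mathcal FF_x(\xi)|\lesssim|\xi|^{-2}(1+|\xi_\perp|)^{-d},$$

where $\perp$ denotes projection onto $x^\perp$.

For $k\in\mathbb Z^d\setminus\{0\}$, let $a_k(x)=(1+|k_\perp|/h)^{-d}$. Since $h\le1$, comparison on unit cubes gives, uniformly in $x$,

$$\sum_{k\ne0}|k|^{-2}a_k(x)\lesssim\int_{\mathbb R^d}(1+|y_1|)^{-2}(1+|y_\perp|)^{-d}dy\lesssim1. \tag{8}$$

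The periodization of $F_x$ is continuous, and by (8) its Fourier series converges absolutely. Poisson summation thus holds pointwise. By Cauchy–Schwarz and (8),

$$|I_h[z](x)-I[z](x)|^2=\Big|\sum_{k\ne0}\mathcal FF_x(2\pi k/h)\Big|^2\lesssim h^4\Big(\sum_{k\ne0}\frac{a_k(x)}{|k|^2}\Big)^2\lesssim h^4\sum_{k\ne0}\frac{a_k(x)}{|k|^2}.$$

Finally,

$$\int_{\mathbb S}a_k\lesssim\int_0^{\pi/2}\theta^{d-2}(1+|k|\theta/h)^{-d}d\theta\lesssim(h/|k|)^{d-1}.$$

The squared norm is therefore at most a constant times $h^{d+3}\sum_{k\ne0}|k|^{-d-1}$, and this sum converges. □

## A2 THE LEGAL CORRECTION: PROOF OF LEMMA 5

Put $z_h=(g_h-g)/h^2$. The coordinates of $T$ are symmetric with variance $1/6$, so Taylor's formula gives $z_h=\Delta g/12+O(h^2)$ in every $C^r$ norm. The supports lie in a fixed compact set avoiding the origin. Equation (6), Lemma 4 and $d\ge3$ prove (a).

### A2.1 An equivalent smooth density

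Let $Z_h(u)=\int_0^\infty r^dz_h(ru)\,dr$, so that $Z_h\to Z/12$ with all derivatives. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Set

$$\widetilde\rho=\rho\,\zeta(\rho/\rho_0),\qquad \widetilde R(u)=\int_0^\infty r^{d-1}\widetilde\rho(ru)\,dr.$$

As $\rho_0\downarrow0$, $\widetilde R\to R$ uniformly. Fix $\rho_0>0$ so that $\widetilde R>0$ and, under (H2), $|u|_1|Z|\le(1-\eta)\widetilde R$ for some $\eta>0$. On $S=\operatorname{supp}\widetilde\rho$ we have $\rho\ge\rho_0$. With $u=p/|p|$, define

$$b(p)=-\frac{\widetilde\rho(p)Z_h(u)}{|p|\widetilde R(u)},\qquad Y(p)=b(p)\,p .$$

Both are supported in $S$, with all derivatives bounded uniformly in $h$.

We have $\int_0^\infty r^db(ru)\,dr=-Z_h(u)$, so homogeneity gives $I[b]=-I[z_h]$. Integration by parts and $p\cdot\nabla_p\sigma(p\cdot x)=\sigma(p\cdot x)$ give $I[-\operatorname{div}Y]=I[b]$. Therefore

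$$I[g_h+h^2b]=I[g_h-h^2\operatorname{div}Y]=I[g]. \tag{9}$$

The functions $Y_k/\rho$, extended by zero outside $S$, are uniformly Lipschitz. Under (H2),

$$12\sum_k|Y_k|/\rho\le1-\eta+o(1). \tag{10}$$

Let $\tau$ be the degree-$d$ Taylor polynomial of $t/(1-e^{-t})$ at zero, and put $y_k=\tau(h\partial_k)Y_k$. Then $y_k=Y_k+O(h)$, and $y_k$ is supported in $S$. Since $(1-e^{-t})\tau(t)=t+O(t^{d+2})$, Taylor expansion at $v$ gives

$$y_k(v)-y_k(v-h\mathbf e_k)=h\,\partial_kY_k(v)+O(h^{d+2}).$$

The remainder vanishes outside a bounded set. Write $\sigma_v(x)=\sigma(v\cdot x)$. Summation by parts yields, uniformly on $\mathbb S$,

$$h^{d+1}\sum_{v\in h\mathbb Z^d}\sum_{k=1}^dy_k(v)(\sigma_{v+h\mathbf e_k}-\sigma_v)=-h^2I_h[\operatorname{div}Y]+O(h^{d+3}). \tag{11}$$

It remains to produce the left side with legal correlations.

### A2.2 Marginal-preserving moves on lattice edges

Fix an edge from $v$ to $v'=v+h\mathbf e_k$. For a neuron $(s,p)$, set $\alpha=\{s/h\}$, $t=\{p_k/h\}$ and

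$$\lambda_{v,k}(p)=\mathbf 1_{\{v_k\le p_k<v_k+h\}}\prod_{l\ne k}(1-|p_l-v_l|/h)_+ .$$

This weight is positive only if the edge belongs to the cell of $p$. In that case the $P$-masses of the four states $\{s^-,s^+\}\times\{v,v'\}$ equal $\lambda_{v,k}$ times the product law of two bits with means $\alpha,t$. The extreme covariances of such bits are

$$\kappa_+=\min(\alpha,t)-\alpha t,\qquad \kappa_-=(\alpha+t-1)_+-\alpha t .$$

Their integrals over $[0,1]^2$ are $1/12$ and $-1/12$.

A *move* of strength $\theta\ge0$ and sign $\pm$ adds $\theta\lambda_{v,k}\kappa_\pm$ to the masses of $(s^+,v')$ and $(s^-,v)$. It subtracts the same amount from $(s^+,v)$ and $(s^-,v')$. A move has three properties.

1. It preserves the law of $a$ and the whole law of $q$.
2. It changes $\mathbb E[a\sigma_q]$ by $h\theta\lambda_{v,k}\kappa_\pm(\sigma_{v'}-\sigma_v)$.
3. It lowers each of the four masses by at most $\theta$ times its $P$-mass. Indeed, the change is linear in $\theta$, and $\theta=1$ gives an extreme coupling, whose masses are nonnegative.

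Let $M^\pm_{v,k}=\mathbb E_\nu[\lambda_{v,k}\kappa_\pm]$. Where $\lambda_{v,k}>0$, replacing $\nu(s,p)$ by $\nu(s^-,v)$ costs $O(h)$, over a bounded range of $s$. Integrating cell by cell gives, uniformly in $v$ and $k$,

$$M^\pm_{v,k}=\pm\frac{h^d}{12}\sum_{i\in\mathbb Z}h\,\nu(ih,v)+O(h^{d+1})=\pm h^d\Big(\frac{\rho(v)}{12}+O(h)\Big).$$

On each edge with $y_k(v)\ne0$, use the sign of $y_k(v)$ and the strength

$$\theta_{v,k}=\frac{h^dy_k(v)}{M^\pm_{v,k}}.$$

On the other edges put $\theta_{v,k}=0$. Since $\rho\ge\rho_0$ on $S$, these strengths are nonnegative and equal $12|Y_k(v)|/\rho(v)+O(h)$. Define $Q^*$ by adding all these moves to $P$.

A vertex of a cell lies on $d$ of its edges, one in each direction, and their base points are within $h$ of the vertex. By (10) and the Lipschitz bound, their strengths sum to less than one for small $h$. Properties 1 and 3 show that $Q^*$ is a local rule with the product hidden law. Property 2 gives $|e_{Q^*}-e_P|\lesssim h^2$.

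After averaging over $\nu$, Property 2 also shows that $B_{Q^*}-B_P$ is exactly the left side of (11). With (6) and (9),

$$B_{Q^*}=(I_h-I)[g_h-h^2\operatorname{div}Y]+O(h^{d+3}).$$

Lemma 4 proves (b).

### A2.3 Rows without the output constraint

Let $P_v(p)$ be the $P$-probability that $q=v$. As above,

$$M_v=\mathbb E_\nu[\alpha(1-\alpha)P_v]=h^d\big(\rho(v)/6+O(h)\big).$$

For $v\in S$, put $\theta_v=h^{d+1}b(v)/M_v=O(h)$. Transfer the signed mass $\theta_v\alpha(1-\alpha)P_v$ from $(s^-,v)$ to $(s^+,v)$. Since $|\theta_v|\le1$, the result is a probability row $Q^\circ$. Each local mean changes by $O(h^2)$, and $B_{Q^\circ}=B_P+h^2I_h[b]$. Equations (6) and (9) and Lemma 4 prove (c). □

## A3 FINITE TEACHERS AND COMPLETE-ROW COUPLING

### A3.1 Proof of Lemma 6

If $x\in\mathbb S$ and $|p\cdot x|>\sqrt d\,h$, all endpoints have the activation sign of $p$, so $e_P(x)=0$. Together with Lipschitz continuity and Lemma 5, this gives

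$$|e_Q(s,p)(x)|\lesssim h\,\mathbf 1_{\{|p\cdot x|\le\sqrt d\,h\}}+h^2 .$$

For fixed $p$ the strip has surface measure $O(h)$. Thus $\|e_Q\|^2\lesssim h^3$, and independence proves the first claim.

For fixed $x$ the strip event has $\nu$-probability $O(h)$. Cauchy–Schwarz on the strip gives, for $\|\varphi\|=1$,

$$\mathbb E_\nu\langle e_Q,\varphi\rangle^2\lesssim h^3\int_{\mathbb S}\varphi(x)^2\Pr\big(|p\cdot x|\le\sqrt d\,h\big)\,dx+h^4\lesssim h^4 .$$

We use the inequality of Bousquet (2002) in the following form. Let $\xi_j$ be iid and centered in a separable Hilbert space, with $\|\xi_j\|\le\beta$ and $\mathbb E\langle\xi_j,\varphi\rangle^2\le v$ for all unit $\varphi$. Then $U=\|\sum_{j\le m}\xi_j\|$ satisfies

$$\Pr\Big(U>\mathbb EU+\sqrt{2t(mv+2\beta\,\mathbb EU)}+\beta t/3\Big)\le e^{-t}.$$

For $\xi_j=e_Q(s_j,p_j)-B_Q$, we have $\beta\lesssim h^{3/2}$ and $v\lesssim h^4$. If $m\ge h^{-d}$, then $\mathbb EU\lesssim\sqrt{mh^3}\le mh^{(d+3)/2}$. With $t=mh^{d-1}$, every term in the threshold is $O(mh^{(d+3)/2})$. □

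### A3.2 Proof of Lemma 7

For a state $\omega=(a,q)$ of neuron $j$, put

$$F_j(\omega)=a\sigma_q-s_j\sigma_{p_j},\qquad A_j(\omega)=aq-s_jp_j\in\mathbb R^d .$$

Then $|F_j(\omega)|\lesssim h$ on $\mathbb S$. We change the rows $\pi_j$ by martingale steps and track $H=m^{-1}\sum_{j,\omega}\pi_j(\omega)F_j(\omega)$.

**One step.** Suppose $n\ge d+1$ rows are not yet point masses. Cover $\mathbb S$ by fewer than $n/d$ sets of diameter $O(n^{-1/(d-1)})$. One set contains the directions of $d+1$ of these neurons. For each of them choose two states $\omega_j\ne\omega_j'$ of positive mass. Linear dependence gives a nonzero vector $(c_j)$ with

$$\sum_jc_j\big(A_j(\omega_j)-A_j(\omega_j')\big)=0 .$$

Transfer mass $tc_j$ from $\omega_j'$ to $\omega_j$. The feasible $t$ form a compact interval with zero in its interior. Choose one of its two ends at random so that $\mathbb Et=0$. Then $|tc_j|\le1$, and at least one positive mass becomes zero.

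Let $u$ be one of the chosen directions. Outside a strip $|u\cdot x|\lesssim h+n^{-1/(d-1)}$, all chosen hidden vectors and their endpoints have the activation sign of $u$. There $F_j(\omega)(x)=\mathbf 1_{\{u\cdot x>0\}}A_j(\omega)\cdot x$, so $H(x)$ does not change. Inside the strip it changes by $O(h/m)$. The increment therefore has squared norm

$$O\big(h^2m^{-2}(h+n^{-1/(d-1)})\big).$$

**Summing the steps.** The integer $r=\sum_j(|\operatorname{supp}\pi_j|-1)$ decreases at each step and satisfies $r\le2^{d+1}n$. Once at most $d$ rows remain, sample them independently. This last increment has squared norm $O(h^2/m^2)$.

Every mass is a martingale, so the final states have the prescribed rows. The increments of $H$ are orthogonal. Since $d\ge3$,

$$\mathbb E\|\widehat f-\mathbb E\widehat f\|^2\lesssim\frac{h^2}{m^2}\Big(1+\sum_{r=1}^{2^{d+1}m}\big(h+r^{-1/(d-1)}\big)\Big)\lesssim\frac{h^3}m+V_{m,h}.\qquad\square$$

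## A4 AFFINE-RESISTANT LOWER BOUNDS

### A4.1 Proof of Lemma 8

The cosine transform is $\mathcal C\varphi(u)=\frac12\int_{\mathbb S}|u\cdot x|\varphi(x)\,dx$. It annihilates odd functions. It multiplies spherical harmonics of even degree $k$ by a number $\lambda_k$ with

$$|\lambda_k|=c_d\frac{|\Gamma((k-1)/2)|}{\Gamma((k+d+1)/2)}\asymp(1+k)^{-(d+2)/2}. \tag{12}$$

This is a classical consequence of the Funk–Hecke formula; see Ólafsson et al. (2012).

Expand $\Phi=\sum_{k\text{ even}}\Phi_k$ and put $\varphi=\sum_k\lambda_k^{-1}\Phi_k$. We have $(1+k)^{d+2}\lesssim\varepsilon^{-d-2}(1+(\varepsilon k)^{4d})$, and $-\Delta_{\mathbb S}$ has eigenvalues $k(k+d-2)\ge k^2$. Hence

$$\|\varphi\|^2\lesssim\varepsilon^{-d-2}\big(\|\Phi\|^2+\varepsilon^{4d}\|\Delta_{\mathbb S}^d\Phi\|^2\big)\lesssim\varepsilon^{-d-2}A^2W .$$

The identity $\mathcal C\varphi=\Phi$ holds everywhere, since both sides are continuous. The even part of $\sigma(t)$ is $|t|/2$, so Fubini's theorem gives $\int\Phi\,d\mu=\langle\varphi,f_\mu\rangle$. Since $\varphi$ is even, this is at most $\|\varphi\|\|f_\mu\|_{\rm e}$ in absolute value. □

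The test functions below are built from functions $\varphi_0(u)\varphi_1(\Pi u/\varepsilon)$, where $\Pi$ is a linear map of bounded norm and $\varphi_0,\varphi_1$ have bounded derivatives. For these, the chain rule gives $A\lesssim1$.

### A4.2 Proof of Corollary 9

The even part $G^{\rm e}$ is continuous and nonzero. Choose $u_1\in\mathbb S$ proportional to an integer vector, with $G^{\rm e}(u_1)\ne0$. Choose a nonzero $k\in\mathbb Z^d$ orthogonal to $u_1$.

Let $\varphi_0:\mathbb S\to[0,1]$ be smooth and even, equal to one near $\pm u_1$, and supported where $G^{\rm e}$ has the sign of $G^{\rm e}(u_1)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, even, nonzero and supported in $\{1/2<|t|<1\}$. Put

$$\Phi_h(u)=\varphi_0(u)\,\psi(K\,k\cdot u/h).$$

If $q\in h\mathbb Z^d$ and $0<|q|<K$, then $K|k\cdot q|/(h|q|)$ is zero or exceeds one. Hence $\Phi_h(q)=0$, and the measure representing $F-f_m$ pairs with $\Phi_h$ to give $-T_m$. Lemma 8 with $\varepsilon=h$ and $W\lesssim h$ gives the stated inequality.

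Finally, $\mathbb E_\nu T_m=\int_{\mathbb S}G^{\rm e}\Phi_h$. The integrand has one sign. Because $k\cdot u_1=0$, it is bounded away from zero on a set of measure $\gtrsim h$. □

### A4.3 Proof of Lemma 10

Let $D$ be the set of the $n_0$ neurons, and put $u_j=p_j/|p_j|$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and zero on $[1,\infty)$. For $0<r\le\varepsilon$, define

$$\chi_{j,r}(u)=\chi\big(|u-(u\cdot u_j)u_j|^2/r^2\big).$$

This function is even and vanishes where $\delta(u,u_j)\ge r$. The sets $\{\delta(\cdot,u_j)<r\}$, $j\in D$, are disjoint and have total measure $O(n_0r^{d-1})$.

For the first bound, take $r=\min(\varepsilon,\gamma h)$ and $\Phi=\sum_{j\in D}\operatorname{sgn}(s_j)\chi_{j,r}$. It vanishes at every hidden endpoint. Its pairing with the teacher is $m^{-1}\sum_{j\in D}|s_j||p_j|\gtrsim n_0/m$. Lemma 8 gives a lower bound of order $n_0r^3/m^2$.

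If $\varepsilon\le2K\sqrt d\,h$, the second bound follows from the first. Otherwise, let $(a_j,q_j)$ be the chosen states. For $j\in D$,

$$\gamma h\le\delta(p_j,q_j)\le K\sqrt d\,h<\varepsilon/2 .$$

Let $n_j$ be the unit vector along the component of $q_j$ orthogonal to $p_j$. Take

$$\Phi(u)=\sum_{j\in D}\pm\,(u_j\cdot u)\,\frac{n_j\cdot u}{\varepsilon}\,\chi_{j,\varepsilon}(u),$$

with signs chosen so that $a_j\Phi(q_j)>0$. This even function vanishes at every teacher vector, and at every $q_i$ with $i\notin D$. For $j\in D$ it satisfies $a_j\Phi(q_j)\gtrsim h/\varepsilon$. Lemma 8 gives

$$\|\widehat f-f_m\|_{\rm e}^2\gtrsim\frac{\varepsilon^{d+2}}{n_0\varepsilon^{d-1}}\Big(\frac{n_0h}{m\varepsilon}\Big)^2=\frac{n_0\varepsilon h^2}{m^2}.\qquad\square$$

## A5 COMPLETION OF THE MAIN RESULTS

### A5.1 Proof of Theorem 1

We prove upper bounds for ordinary loss and lower bounds for affine-corrected loss. Constant correction lies between the two.

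Every coupling of the rows $Q(s_j,p_j)$ has mean error $B_{Q,m}$. Equation (5), Jensen's inequality, the bias–variance identity and Lemma 7 give

$$\|B_{Q,m}\|_{\rm e}^2\lesssim J_Q^{\mathcal A}\le J_Q\lesssim\|B_{Q,m}\|^2+h^3/m+V_{m,h}. \tag{13}$$

The even part of $I[\Delta g]$ is $\mathcal CZ$, which is nonzero by (H1) and (12). Lemma 5(a) therefore gives

$$\|B_P\|_{\rm e}\asymp\|B_P\|\asymp h^2. \tag{14}$$

**Upper bounds in (ii).** Apply (13) and Lemmas 5 and 6 to $Q^*$ and to $P$. For $P$, the term $h^3/m$ is absorbed because $h^3/m\le h^4+h^2/m^2\le h^4+V_{m,h}$. The last two inequalities in (3) follow from the definitions.

**Regular neurons.** If $\delta(p,q)<\gamma h$, then $p$ lies within $K\gamma h$ of the line $\mathbb Rq$. For a given vertex $q$, such points occupy volume $O(\gamma^{d-1}h^d)$ in a cell. There are $O(h^{-d})$ relevant cells, and both $p$ and $s$ have bounded densities. A neuron thus fails to be regular with probability $O(\gamma^{d-1}+\gamma+h)$. Fix $\gamma$ so that this is at most $1/4$ for small $h$.

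**Lower bounds in (ii).** The direction of $p_j$ has bounded density and is independent of the other neurons. Hence neuron $j$ fails to be $\varepsilon$-isolated with probability $O(m\varepsilon^{d-1})$. This is at most $1/4$ for $\varepsilon=cm^{-1/(d-1)}$ with small fixed $c$. Then $\mathbb E_\nu n_0\ge m/2$, and the second bound in (7) gives

$$\mathbb E_\nu L_*^{\mathcal A}\gtrsim\min\{V_{m,h},\,m^{-(d+2)/(d-1)}\}.$$

Corollary 9 and $\mathbb E_\nu T_m^2\ge(\mathbb E_\nu T_m)^2$ give $\mathbb E_\nu L_*^{\mathcal A}\gtrsim h^{d+3}$. This proves (3).

For any local rule $Q$, apply the first bound in (7) to a one-neuron teacher, with $\varepsilon=1/2$. It shows that $\|e_Q\|_{\rm e}^2\gtrsim h^3$ for every regular neuron. By independence,

$$\mathbb E_\nu\|B_{Q,m}\|_{\rm e}^2=\Big(1-\frac1m\Big)\|B_Q\|_{\rm e}^2+\frac1m\,\mathbb E_\nu\|e_Q\|_{\rm e}^2\gtrsim\frac{h^3}m .$$

If $m\le h^{1-d}$, the minimum in (3) equals $V_{m,h}$. Otherwise $V_{m,h}\le h^3/m$. With (13), every local rule therefore satisfies

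$$\mathbb E_\nu J_Q^{\mathcal A}\gtrsim h^{d+3}+h^3/m+V_{m,h}.$$

For $P$, Jensen's inequality with (13) and (14) adds the lower bound $h^4$. This proves (2).

The last sentence of (ii) follows because $h^3/m\le V_{m,h}$ for $m\le h^{1-d}$, while $V_{m,h}\le h^3/m\le h^{d+3}$ for $m\ge h^{-d}$.

**Part (i).** The summands of $T_m$ are bounded by $K^2$. Hoeffding's inequality gives $|T_m|\gtrsim h$ except with probability $2e^{-cmh^2}\le2e^{-cmh^{d-1}}$. These probabilities and those in Lemma 6 are summable over the stated range, since

$$\sum_N\sum_{m\ge N^d}e^{-cmN^{1-d}}\lesssim\sum_NN^{d-1}e^{-cN}<\infty .$$

By Borel–Cantelli, almost surely none of the exceptional events occurs for large $N$. Corollary 9 then gives $L_*^{\mathcal A}\gtrsim h^{d+3}$. Equation (13) gives $L_*\le J_{\rm scalar}\le J_{Q^*}\lesssim h^{d+3}$. Equations (13) and (14) give $J_P^{\mathcal A}\asymp J_P\asymp h^4$.

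**Part (iii).** If $mh^{2-2/d}\to\infty$, then $V_{m,h}$ and $h^3/m$ are both $o(h^4)$, so the ratio tends to zero. If $mh^{2-2/d}$ is bounded along a subsequence, then eventually $m\le h^{1-d}$ and $V_{m,h}\gtrsim h^4$ there. Both optima then have order $V_{m,h}$. □

### A5.2 Proof of Proposition 2

Hypothesis (H2) was used only to construct $Q^*$. The upper bound in (13) holds for arbitrary rows, and $L_*$ is at most the expected loss of any law on legal networks. Replacing $Q^*$ by $Q^\circ$ proves the assertions about $L_*$. Those about $J_P$ are unchanged.

Now let $s>0$, and consider any row with SR marginals. With $u=p/|p|$,

$$\mathbb E[a|q|]-s|p|=s\,\mathbb E(|q|-q\cdot u)+\mathbb E\big[(a-s)(|q|-|p|)\big].$$

The last term is at least $-\sqrt d\,h^2$. For small $h$, we have $|q|-q\cdot u\ge\operatorname{dist}(q,\mathbb Ru)^2/(3|p|)$. Define

$$\Psi(u,t)=\min_{\epsilon\in\{0,1\}^d}\operatorname{dist}(\epsilon-t,\mathbb Ru)^2,\qquad \gamma_d=\min_{u\in\mathbb S}\int_{[0,1]^d}\Psi(u,t)\,dt .$$

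The function $\Psi$ is continuous and, for fixed $u$, vanishes only on finitely many lines. Hence $\gamma_d>0$. Every such row satisfies

$$\mathbb E[a|q|]-s|p|\ge h^2\psi_h(s,p),\qquad \psi_h(s,p)=\frac{s\,\Psi(u,\{p/h\})}{3|p|}-\sqrt d .$$

Riemann sums over grid cells give

$$\liminf_{h\to0}\mathbb E_\nu\psi_h\ge\frac{\gamma_d}3\,\mathbb E_\nu[s/|p|]-\sqrt d.$$

This is positive when $\mathbb E_\nu[s/|p|]>\Lambda_d:=3\sqrt d/\gamma_d$. Apply Lemma 8 to the mean error, with $\Phi=1$ on $\mathbb S$ and $\varepsilon=1$. With (5) and Jensen's inequality,

$$J_{\rm scalar}^{\mathcal A}\gtrsim h^4\Big(\frac1m\sum_j\psi_h(s_j,p_j)\Big)_+^2 .$$

Take $\mathbb E_\nu$ and use Jensen's inequality once more. □

### A5.3 Proof of Theorem 3

We use two results of Anonymous (2027) for the teachers (4). Their Theorem 1 gives $J_{\rm scalar}\le88200(h^4+h^2/m^2)$, which is our upper bound. Their equation (8) gives $|n_*\cdot q|\ge h/\sqrt{85}$ for every hidden endpoint $q$, where $n_*=(-7,0,6)/\sqrt{85}$ is the normal to the teacher plane.

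Here $2<|p(t_j^\pm)|<3$, and all hidden endpoints have norm in $(1,6)$. We may take $K=6$, and every neuron is regular with $\gamma=1/60$.

The function $\Phi(u)=\chi((60\,n_*\cdot u/h)^2)$ vanishes at every endpoint direction and equals one on the plane. Its pairing with the teacher is

$$\frac6{5m}\sum_j\big(|p(t_j^+)|-2|p(t_j^-)|\big)\le-\frac35 .$$

Lemma 8 with $d=3$, $\varepsilon=h$ and $W\lesssim h$ gives $\|F-f_m\|_{\rm e}^2\gtrsim h^4$ for every combination $F$ of endpoint ridges. If $mh>1/80$, this and (5) prove both lower bounds.

Suppose $mh\le1/80$. Distinct parameters $t_j^\pm$ differ by at least $1/(4m)$, so

$$\delta(p(t),p(t'))=\frac{\sqrt{17/5}\,|t-t'|}{|p(t)||p(t')|}\ge\frac1{20m}.$$

Each hidden endpoint is within $\delta$-distance $\sqrt3\,h\le1/(40m)$ of its own teacher vector. All $m$ neurons are therefore $\varepsilon$-isolated with $\varepsilon=1/(80m)\ge h$. The two bounds in (7) have orders $h^3/m$ and $h^2/m^2$. Combining them with the quartic bound and (5) completes the proof. □
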